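\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{A converse of the Temple bound for several spectral gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bound of the spectrum computed from the restriction $A$ of a self-adjoint operator to a trial subspace $\Y$ holds for all self-adjoint extensions of $A$. For one spectral gap, Krein's extension theorem provides a converse of the Temple bound. We prove a converse for any number of disjoint bounded intervals $(t_j-h_j,t_j+h_j)$. Suppose that $h_j\|y\|\le\|W_j^{1/2}(A-t_j)y\|$ on $\Y$, for operators $W_j\ge0$ with $\sum_jW_j\le I$. If $\Y$ is dense, then some self-adjoint extension, possibly in a larger space, has no spectrum in any of the intervals. If $\Y$ is finite dimensional, an extension can avoid any given compact subset of their union. For intervals of equal length the condition is also necessary, up to the sharp factor $\pi/2$. Scalar weights show that the gaps of a symmetric operator can be kept simultaneously, in the same sense, once they are shrunk about their midpoints to disjoint intervals by factors $c_j$ with $\sum_jc_j^2\le1$. The constant $1$ is optimal. Consequently, if a $k$-dimensional trial subspace forces a finite union of disjoint compact intervals to meet the spectrum, then a single trial vector does so for one of these intervals dilated by $\sqrt k$, and this factor is sharp.
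\end{abstract}

\noindent{\bf AMS subject classifications.} 15A42, 47A20, 47B25, 65F15.

\section{Introduction}\label{s:intro}

Let $\Y$ be a linear subspace of a complex Hilbert space $\HH$, and let $A\colon\Y\to\HH$ be a symmetric operator. A nonzero vector $y\in\Y$ has the Rayleigh quotient (RQ) and the residual
\[
\rho(y)=\frac{\langle y,Ay\rangle}{\langle y,y\rangle},\qquad r(y)=Ay-\rho(y)y .
\]
The main example is the restriction of a self-adjoint operator to a trial subspace. By an \emph{extension} of $A$ we always mean a self-adjoint operator $B$, acting in some Hilbert space that contains $\Y+A\Y$, such that $By=Ay$ for $y\in\Y$. Its spectrum is denoted by $\Sigma(B)$.

An a posteriori bound uses only the vectors $y$ and $Ay$, so it cannot tell one extension from another. The limits of all such bounds are therefore set by one question: \emph{which sets can be free of the spectrum of an extension?}

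Zhu, Argentati, and Knyazev \cite{zak} single out the Temple bound as the source of the other classical a posteriori bounds for one vector. They show that only a projection of the residual is needed in it, and they propose passing from vectors to subspaces. For a subspace and one interval, the Temple bound still answers the question above, by a theorem of Krein. For several intervals it does not: each of two intervals may be avoided by some extension while no extension avoids both.

We show that the missing information is how the residual is shared among the intervals. Let $(t_j-h_j,t_j+h_j)$ be disjoint bounded intervals, and suppose that
\begin{equation}\label{e:intro}
h_j\|y\|\le\|W_j^{1/2}(A-t_j)y\|\quad(y\in\Y),\qquad W_j\ge0,\qquad\sum_jW_j\le I .
\end{equation}
For example, the $W_j$ may be projectors on mutually orthogonal subspaces, so that every interval passes the Temple test on its own part of $(A-t_j)y$. Our main result, Theorem~\ref{t:main}, states that one extension then avoids all the intervals if $\Y$ is dense, and any given compact subset of their union if $\dim\Y<\infty$. It has three consequences.

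First, scalar weights give a version of Krein's theorem for several gaps. It suffices to shrink the gaps about their midpoints to disjoint intervals, by factors $c_j$ with $\sum_jc_j^2\le1$. Every finite list of factors with a larger sum of squares fails for some operator.

Second, for intervals of equal length, condition \eqref{e:intro} is also necessary once $h_j$ is divided by $\pi/2$. This constant depends neither on $\dim\Y$ nor on the number of intervals, and it can be taken close to $1$ when the intervals are far apart. We thus determine, up to this factor, the best a posteriori bound for the distance from the spectrum to a set of sufficiently separated shifts.

Third, we find how much a subspace can gain over its individual vectors. If $\dim\Y=k$, a set known to meet the spectrum can have components shorter than single-vector intervals by a factor approaching $\sqrt k$, but by no more. In total length there is no gain at all.

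We treat only bounded intervals, and we do not control multiplicities of eigenvalues. In general, the extension has to act in a space larger than $\Y+A\Y$.

Section~\ref{s:review} recalls what is known. Section~\ref{s:key} contains two lemmas, the first of which is a factorization of indefinite quadratic matrix polynomials. The main theorem is proved in section~\ref{s:main}, and its sharpness is examined in section~\ref{s:sharp}. Section~\ref{s:post} returns to a posteriori bounds. Section~\ref{s:poly} gives a short application to matrix polynomials of any degree.

\section{Short review of known bounds and extension theorems}\label{s:review}

If an extension has no spectrum in $(a,b)=(t-h,t+h)$, then every nonzero $y\in\Y$ satisfies the Temple bound \cite{temple}
\begin{equation}\label{e:temple}
(b-\rho(y))(\rho(y)-a)\le\frac{\|r(y)\|^2}{\|y\|^2}.
\end{equation}
Since $\|(A-t)y\|^2=\|r(y)\|^2+(\rho(y)-t)^2\|y\|^2$, this is the same as the Krylov--Weinstein inequality $h\|y\|\le\|(A-t)y\|$. Thus all single-vector bounds of this kind are summarized by the function
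\[
F(t)=\inf_{0\ne y\in\Y}\frac{\|(A-t)y\|}{\|y\|}.
\]
The interval $[t-F(t),t+F(t)]$ meets the spectrum of every extension. If $0<h\le F(t)$, then $(t-h,t+h)$ is called a \emph{gap} of $A$. Davies and Plum \cite{dp} show that the enclosures of an isolated eigenvalue obtained from $F$ are those of Lehmann \cite{lehmann}.

In \cite{zak}, the residual in \eqref{e:temple} is replaced by $P_Sr(y)$, where $P_S$ is the orthogonal projector on a suitable two-dimensional subspace containing $y$. That bound can be written as $h\|y\|\le\|P_S(A-t)y\|$, and it suggests the weights in \eqref{e:intro}. The mixed type bounds of \cite{zak} are extended to Ritz values in \cite{zk,msz}.

In the converse direction, Krein \cite{krein} proved that a densely defined symmetric operator with a gap has a self-adjoint extension in $\HH$ with no spectrum in that gap. The optimality of Lehmann's intervals and the norm-preserving completions of \cite{dkw} are closely related. Each of these results concerns one interval.

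The problem of keeping several gaps also goes back to Krein. Derkach and Malamud \cite{dm} study it, and give solvability criteria, in terms of the Weyl function of $A$. Albeverio, Brasche, Malamud, and Neidhardt \cite{abmn} prescribe the spectrum inside several gaps for a special class of operators, starting from an extension that already keeps the gaps. In the dual language of positive matrix polynomials, the difference between one gap and several appears in Zalar's counterexamples \cite{zalar}. We know of no earlier theorem that keeps several gaps of an arbitrary symmetric operator under a condition on their sizes alone.

The condition $\sum_jc_j^2\le1$ has a counterpart in the work of Passer, Shalit, and Solel \cite{pss}, where it governs the dilation of a tuple of self-adjoint contractions to a commuting tuple. Here all the constraints concern a single operator, and the proof is different.

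\section{Key factorization and a weighted residual bound}\label{s:key}

For a linear map $X\colon\C^n\to\HH$, we write $\|X\|$ for the operator norm and $\|X\|_F=(\tr X^*X)^{1/2}$. A scalar $t$ in an operator expression stands for $tI$.

\subsection{Factorization of a Hermitian quadratic polynomial}
A monic Hermitian quadratic polynomial can be written as a square minus a constant in many ways. We need a representation in which the constant is built from eigenvectors of the linear factor.

We use the homotopy invariance of the Brouwer degree in the following form \cite{lloyd}. Let $\Omega$ be a bounded, relatively open subset of $[0,1]\times\R^p$, with sections $\Omega_s$. Let $f\colon\overline\Omega\to\R^p$ be continuous and omit the value $b$ on the relative boundary of $\Omega$. Then $\deg(f(s,\cdot),\Omega_s,b)$ does not depend on $s$. If it is nonzero, $f(s,\cdot)$ takes the value $b$ in $\Omega_s$.

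\begin{lemma}\label{l:factor}
Let $Q(t)=t^2-2tH+Q_0$, where $H$ and $Q_0$ are Hermitian $k\times k$ matrices. There exist $N\in\C^{k\times k}$, an integer $0\le n\le k$, a matrix $C\in\C^{k\times n}$ of rank $n$, and a real diagonal $n\times n$ matrix $M$ such that
\begin{equation}\label{e:factor}
Q(t)=(t-N)(t-N)^*-CC^*\quad(t\in\R),\qquad NC=CM .
\end{equation}
\end{lemma}

\begin{proof}
For $s\in[0,1]$ and a Hermitian $k\times k$ matrix $X$, put
\[
N_s=sH+iX,\qquad G_s=N_sN_s^*-sQ_0,\qquad f(s,X)=\frac{N_sG_s-G_sN_s^*}{2i}.
\]
Then $f(s,\cdot)$ maps the real space of Hermitian matrices into itself, and $f(s,X)=X^3+O(1+\|X\|^2)$ uniformly in $s$. Since $\|X^3\|=\|X\|^3$, there is $\gamma>1$ such that $\|f(s,X)\|>1$ whenever $\|X\|=\gamma$. Let
\[
\Omega=\{(s,X):\ \|X\|<\gamma,\ G_s>0\},
\]
and fix $0<\epsilon<1$.

At a point of the relative boundary of $\Omega$, either $\|X\|=\gamma$, or $G_sv=0$ for some $v\ne0$. In the first case $\|f(s,X)\|>1$, and in the second case $v^*f(s,X)v=0$. Hence $f$ omits the value $\epsilon I$ on the boundary.

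For $s=0$ we have $G_0=X^2$ and $f(0,X)=X^3$. The only Hermitian solution of $X^3=\epsilon I$ is $\epsilon^{1/3}I$. It lies in $\Omega_0$, and the derivative there is $3\epsilon^{2/3}$ times the identity map. The degree is therefore $1$, so $f(1,X_\epsilon)=\epsilon I$ for some $X_\epsilon\in\Omega_1$.

Let $\epsilon\to0$ along a sequence for which $X_\epsilon$ converges to some $X$. The matrices $N=H+iX$ and $G=NN^*-Q_0$ satisfy
\[
Q(t)=(t-N)(t-N)^*-G,\qquad G\ge0,\qquad NG=GN^* .
\]
Write $G=CC^*$ with $C$ of full column rank. The last equation shows that $N$ maps the range of $C$ into itself, so $NC=CM$ for some $M$. It also gives $CMC^*=CM^*C^*$, so $M=M^*$. Multiplying $C$ on the right by a unitary matrix makes $M$ diagonal.
\end{proof}

\begin{remark}
If $Q(t)>0$ for all real $t$, then $N$ has no real eigenvalues, so $n=0$. In that case \eqref{e:factor} is the classical matrix Fej\'er--Riesz factorization in degree two.
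\end{remark}

\subsection{A weighted residual bound for one gap}
The next lemma replaces the scalar shift in the Krylov--Weinstein inequality by a matrix. It uses the matrix form of von Neumann's inequality, which follows from the Sz.-Nagy dilation theorem \cite{paulsen}: if $\|T\|\le1$ and the matrices $\Phi_l$ have summable norms, then
\begin{equation}\label{e:vn}
\Big\|\sum_{l\ge0}T^l\otimes\Phi_l\Big\|\le\max_{|z|=1}\Big\|\sum_{l\ge0}z^l\Phi_l\Big\| .
\end{equation}

\begin{lemma}\label{l:one}
Let $t\in\R$, $h>0$, and $0\le W\le I$ satisfy $h\|y\|\le\|W^{1/2}(A-t)y\|$ for all $y\in\Y$. Let $M$ be a Hermitian $n\times n$ matrix with spectrum in $(t-h,t+h)$, and let $C\in\C^{k\times n}$ satisfy
\begin{equation}\label{e:ends}
\|C(t\pm h-M)^{-1}\|\le1
\end{equation}
for both signs. If $Y\colon\C^n\to\Y$ and $Z\colon\C^k\to\HH$ are linear maps with $AY-YM=ZC$, then
\[
\|Y\|_F\le\|W^{1/2}Z\|_F .
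\]
\end{lemma}

\begin{proof}
Replacing $A$, $M$, and $C$ by $(A-t)/h$, $(M-t)/h$, and $C/h$, we may take $t=0$ and $h=1$. Then $\|M\|<1$.

The map $W^{1/2}Ay\mapsto y$ is well defined and contractive. Extend it to a contraction $R$ on $\HH$, by continuity and by zero on the orthogonal complement of its domain. The operator $T=RW^{1/2}$ is a contraction with $TAy=y$ on $\Y$. Applying $T$ to $AY-YM=ZC$ gives $Y=TZC+TYM$. By iteration,
\begin{equation}\label{e:series}
Y=\sum_{l\ge0}T^l\,(TZ)\,CM^l .
\end{equation}

Let $\varphi(z)=\sum_{l\ge0}z^lCM^l=C(I-zM)^{-1}$. For $|z|=1$ put $\theta=(1+\operatorname{Re}z)/2\in[0,1]$. For every real $m$,
\[
|1-zm|^2=\theta(1-m)^2+(1-\theta)(1+m)^2 .
\]
Apply the convexity of $x\mapsto1/x$ at each eigenvalue $m$ of $M$, and then use \eqref{e:ends}:
\[
\varphi(z)\varphi(z)^*\le\theta\,C(I-M)^{-2}C^*+(1-\theta)\,C(I+M)^{-2}C^*\le I .
\]

With the norm $\|\cdot\|_F$, the space of maps $X\colon\C^k\to\HH$ is $\HH\otimes\C^k$, and $X\mapsto\sum_lT^lXCM^l$ is the operator $\sum_lT^l\otimes(CM^l)^{\mathsf T}$. Transposition preserves the norm of a matrix, so this operator is a contraction by \eqref{e:vn}. Now \eqref{e:series} gives $\|Y\|_F\le\|TZ\|_F\le\|W^{1/2}Z\|_F$.
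\end{proof}

\section{Constructing an extension with several gaps}\label{s:main}

\textbf{\emph{From now on, $\Delta_j=(t_j-h_j,t_j+h_j)$, $j\in J$, denotes a finite or countable family of nonempty, bounded, pairwise disjoint open intervals.}} We put
\[
U=\bigcup_{j\in J}\Delta_j,\qquad E=\R\setminus U .
\]
The intervals may share endpoints. By disjointness, all endpoints belong to the closed set $E$. We call the family \emph{avoidable} if for every compact $K\subset U$ some extension has no spectrum in $K$.

Bounded operators $W_j\ge0$ on $\HH$ are called \emph{admissible weights} if
\begin{equation}\label{e:test}
h_j\|y\|\le\|W_j^{1/2}(A-t_j)y\|\qquad(y\in\Y,\ j\in J)
\end{equation}
and
\begin{equation}\label{e:budget}
\sum_{j\in J'}W_j\le I\qquad\text{for every finite $J'\subset J$ with $|J'|\le\dim\Y$}.
\end{equation}
This is implied by \eqref{e:intro}. Admissible weights remain admissible when $A$ is restricted to a subspace of $\Y$.

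In the next two lemmas, $1\le k=\dim\Y<\infty$ and $Y\colon\C^k\to\Y$ is an isometry. The RQs and the residual norms are encoded in the Hermitian matrices
\[
S_0=Y^*Y=I,\qquad S_1=Y^*AY,\qquad S_2=(AY)^*(AY).
\]

\begin{lemma}\label{l:pos}
Suppose that admissible weights exist. Let $Q(t)=Q_0+tQ_1+t^2Q_2$ have Hermitian $k\times k$ coefficients, with $Q_2\ge0$ and $Q(t)\ge0$ on $E$. Then
\[
\ell(Q):=\tr(Q_0S_0+Q_1S_1+Q_2S_2)\ge0 .
\]
\end{lemma}

\begin{proof}
By adding $\epsilon(1+t^2)I$ and letting $\epsilon\to0$ at the end, we may assume that $Q_2>0$ and that $Q(t)>0$ on $E$. Apply Lemma~\ref{l:factor} to the monic polynomial $Q_2^{-1/2}Q(t)Q_2^{-1/2}$, and put
\[
\widehat Y=YQ_2^{1/2},\qquad Z=A\widehat Y-\widehat YN .
\]
The symmetry of $A$ gives $\widehat Y^*A\widehat Y=(A\widehat Y)^*\widehat Y$. Expanding the squares therefore yields the identity
\begin{equation}\label{e:identity}
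\ell(Q)=\|Z\|_F^2-\|\widehat YC\|_F^2 .
\end{equation}
If $n=0$, there is nothing more to prove.

For $t\in E$ we have $(t-N)(t-N)^*>CC^*$. Hence $t-N$ is invertible and
\begin{equation}\label{e:res}
\|(t-N)^{-1}C\|\le1\qquad(t\in E).
\end{equation}
The diagonal entries of $M$ are real eigenvalues of $N$, so each lies in exactly one interval $\Delta_j$. Group the columns of $C$ accordingly into blocks $C_j$, $j\in J'$. Then $|J'|\le n\le k$ and $NC_j=C_jM_j$, where $M_j$ is diagonal with entries in $\Delta_j$.

Since $(t-N)^{-1}C_j=C_j(t-M_j)^{-1}$ for $t\in E$, bound \eqref{e:res} at the endpoints of $\Delta_j$ gives
\[
\|C_j(t_j\pm h_j-M_j)^{-1}\|\le1 .
\]
The map $Y_j=\widehat YC_j$ satisfies $AY_j-Y_jM_j=ZC_j$, with the same $Z$ for all $j$. Also $W_j\le I$ by \eqref{e:budget}. Lemma~\ref{l:one} and \eqref{e:budget} now give
\[
\|\widehat YC\|_F^2=\sum_{j\in J'}\|Y_j\|_F^2\le\sum_{j\in J'}\tr(Z^*W_jZ)\le\|Z\|_F^2 .
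\]
By \eqref{e:identity}, $\ell(Q)\ge0$.
\end{proof}

The next step is the usual duality between moments and nonnegative polynomials; see, e.g., \cite{kn} for the scalar case.

\begin{lemma}\label{l:model}
Suppose that admissible weights exist. Then there are a finite diagonal matrix $\Lambda$ with diagonal entries in $E$, and matrices $V$ and $D$, such that
\begin{equation}\label{e:model}
S_0=V^*V,\qquad S_1=V^*\Lambda V,\qquad S_2=V^*\Lambda^2V+D^*D .
\end{equation}
\end{lemma}

\begin{proof}
Consider the triples of Hermitian matrices
\[
\frac{(vv^*,\ t\,vv^*,\ t^2vv^*)}{1+t^2}\quad(t\in E)\qquad\text{and}\qquad(0,0,vv^*),
\]
where $v$ runs over the unit vectors of $\C^k$. They form a compact set, on which the traces of the first and third components add up to $1$. The convex cone that they generate is therefore closed.

A triple $(Q_0,Q_1,Q_2)$ is nonnegative on this cone, under the trace pairing, exactly when $Q_2\ge0$ and $Q(t)\ge0$ on $E$. By Lemma~\ref{l:pos} and the separation theorem, $(S_0,S_1,S_2)$ lies in the cone. Thus it is a finite sum
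\[
\sum_i(v_iv_i^*,\ \lambda_iv_iv_i^*,\ \lambda_i^2v_iv_i^*)+(0,0,D^*D),\qquad\lambda_i\in E .
\]
Take $\Lambda=\diag(\lambda_i)$, and let $V$ have the rows $v_i^*$.
\end{proof}

\begin{theorem}\label{t:main}
Let $A\colon\Y\to\HH$ be symmetric, and suppose that the disjoint bounded intervals $\Delta_j$ have admissible weights.
\begin{enumerate}
\item[\rm(a)] If $\dim\Y<\infty$, then for every compact $K\subset U$ there is an extension $B$, acting in a finite-dimensional space, with $\Sigma(B)\cap K=\emptyset$.
\item[\rm(b)] If $\Y$ is dense in $\HH$, then there is an extension $B$, acting in a Hilbert space that contains $\HH$, with $\Sigma(B)\cap U=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) With the matrices of Lemma~\ref{l:model} and a real number $s$, put
\[
B=\begin{pmatrix}\Lambda&VD^*\\ DV^*&sI\end{pmatrix},\qquad
\widetilde Y=\begin{pmatrix}V\\0\end{pmatrix},\qquad\text{so that}\quad
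B\widetilde Y=\begin{pmatrix}\Lambda V\\ D\end{pmatrix}.
\]
By \eqref{e:model}, the maps $[\,Y,\ AY\,]$ and $[\,\widetilde Y,\ B\widetilde Y\,]$ have the same Gram matrix. Hence $Yu+AYv\mapsto\widetilde Yu+B\widetilde Yv$ embeds $\Y+A\Y$ isometrically, and under this embedding $B$ extends $A$.

The inverse $(\Lambda-t)^{-1}$ is bounded uniformly for $t\in K$. For large $s$, the Schur complement $s-t-DV^*(\Lambda-t)^{-1}VD^*$ is therefore positive definite for all $t\in K$. Then $B-t$ is invertible on $K$.

(b) Apply Lemma~\ref{l:model} to the restriction of $A$ to a finite-dimensional subspace $\mathcal F\subset\Y$. We obtain an isometry $V_{\mathcal F}$ from $\mathcal F$ into a finite-dimensional space, and a Hermitian matrix $\Lambda_{\mathcal F}$ with spectrum in $E$, such that
\begin{equation}\label{e:finite}
\langle V_{\mathcal F}y,\Lambda_{\mathcal F}V_{\mathcal F}y\rangle=\langle y,Ay\rangle,\qquad
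\|\Lambda_{\mathcal F}V_{\mathcal F}y\|\le\|Ay\|\qquad(y\in\mathcal F).
\end{equation}
Let $\widehat E=E\cup\{\infty\}$, a compact subset of the one-point compactification of $\R$. For $f\in C(\widehat E)$, define an operator on $\HH$ by
\[
\Psi_{\mathcal F}(f)=V_{\mathcal F}^*f(\Lambda_{\mathcal F})V_{\mathcal F}P_{\mathcal F}.
\]
These are positive linear maps of norm at most $1$, indexed by subspaces directed by inclusion. A subnet converges, for every $f$, in the weak operator topology. The limit $\Psi$ is positive, and $\Psi(1)=I$ because $\Y$ is dense.

By Naimark's dilation theorem \cite{paulsen}, such a map has the form $\Psi(f)=P_\HH\int f\,d\mathcal E\,|_\HH$, where $\mathcal E$ is a projection-valued measure on $\widehat E$ in a Hilbert space $\mathcal K\supset\HH$. For $y\in\Y$ let $\nu_y=\langle y,\mathcal E(\cdot)y\rangle$. From \eqref{e:finite} we get $\int\min(t^2,p)\,d\nu_y\le\|Ay\|^2$ for every $p>0$. Hence
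\begin{equation}\label{e:second}
\nu_y(\{\infty\})=0,\qquad\int_Et^2\,d\nu_y\le\|Ay\|^2 .
\end{equation}
The function $f_\delta(t)=t/(1+\delta^2t^2)$, $\delta>0$, belongs to $C(\widehat E)$ and satisfies $|t-f_\delta(t)|\le\delta t^2$. So \eqref{e:finite} also gives $|\int f_\delta\,d\nu_y-\langle y,Ay\rangle|\le\delta\|Ay\|^2$. Letting $\delta\to0$, we obtain
\begin{equation}\label{e:first}
\int_Et\,d\nu_y=\langle y,Ay\rangle .
\end{equation}

By \eqref{e:second} and density, $\HH\subset\mathcal E(E)\mathcal K$. In the latter space, $B=\int_Et\,d\mathcal E$ is self-adjoint with spectrum in $E$. By \eqref{e:second}, its domain contains $\Y$ and $\|By\|\le\|Ay\|$. By \eqref{e:first}, polarization, and density, $P_\HH By=Ay$. These two facts force $By=Ay$.
\end{proof}

Scalar weights give the version of Krein's theorem announced in the introduction.

\begin{corollary}\label{c:scalar}
Suppose that $F(t_j)>0$ for all $j$ and
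\begin{equation}\label{e:l2}
\sum_{j\in J}\frac{h_j^2}{F(t_j)^2}\le1 .
\end{equation}
Then {\rm(a)} and {\rm(b)} of Theorem~\ref{t:main} hold. If $\dim\Y=k<\infty$, it is enough that every sum of at most $k$ terms in \eqref{e:l2} is at most $1$.
\end{corollary}

\begin{proof}
The weights $W_j=h_j^2F(t_j)^{-2}I$ are admissible.
\end{proof}

\begin{remark}
If $\dim\Y<\infty=\dim\HH$, the space in (a) can be placed inside $\HH$. Letting $B$ act on the orthogonal complement as one of its eigenvalues gives a bounded extension on $\HH$ itself, with the same spectrum.
\end{remark}

\begin{remark}
The compact set in (a) cannot be replaced by $U$, even for one interval. Let $e_+,e_-,e_0$ be orthonormal, and let $Ae_\pm=\pm e_\pm+e_0$ on the span of $e_+$ and $e_-$. Then $F(0)=1$. The vector $y=e_+-e_-$ has $\|Ay\|=\|y\|$, so an extension with no spectrum in $(-1,1)$ would satisfy $B^2y=y$. However, $B^2y=y+2e_0$.
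\end{remark}

\section{Sharpness and necessity of the conditions}\label{s:sharp}

\subsection{Scalar weights}
In the following example all residuals are parallel, so the gaps have to share a single direction.

\begin{lemma}\label{l:example}
Let $e_0,\dots,e_k$ be orthonormal, let $L>2$ and $t_j=jL$, and define
\[
Ae_j=t_je_j+e_0\qquad(1\le j\le k)
\]
on $\Y=\operatorname{span}\{e_1,\dots,e_k\}$. Then $(1+5/L^2)^{-1}\le F(t_j)^2\le1$, and every extension $B$ satisfies
\begin{equation}\label{e:example}
\sum_{j=1}^k\dist(t_j,\Sigma(B))^2\le\frac{L^2}{L^2-4}.
\end{equation}
\end{lemma}

\begin{proof}
The vector $e_j$ gives $F(t_j)\le1$. For $y=\sum_{i=1}^k y_ie_i$, put
\[
\omega^2=\|(A-t_j)y\|^2=\sum_{i\ne j}(t_i-t_j)^2|y_i|^2+\Big|\sum_iy_i\Big|^2 .
\]
Then $\sum_{i\ne j}|y_i|^2\le\omega^2/L^2$. The Cauchy--Schwarz inequality applied to $y_j=\sum_iy_i-\sum_{i\ne j}y_i$ gives $|y_j|^2\le(1+\pi^2/(3L^2))\,\omega^2$. Adding the two estimates proves the lower bound for $F(t_j)$.

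Let $d_j=\dist(t_j,\Sigma(B))$, and let $\nu$ be the spectral measure of $B$ at the unit vector $e_0$. If $d_j>0$, then $e_j=(B-t_j)^{-1}e_0$, so $\int(t-t_j)^{-2}d\nu=1$. Summing over these $j$,
\[
\sum_jd_j^2=\int\sum_j\frac{d_j^2}{(t-t_j)^2}\,d\nu\le1+\frac4{L^2}\sum_jd_j^2 .
\]
Indeed, every term of the integrand is at most $1$ on $\Sigma(B)$, and $|t-t_j|<L/2$ holds for at most one $j$. This proves \eqref{e:example}.
\end{proof}

\begin{theorem}\label{t:sharp}
Let $c_1,\dots,c_k\in(0,1]$ with $\sum_jc_j^2>1$. There are a symmetric operator $A$ and $k$ disjoint intervals with $h_j=c_jF(t_j)$ that are not avoidable. One can take either $\dim\Y=k$, or $\Y$ dense in $\HH$.
\end{theorem}

\begin{proof}
Take $A$ from Lemma~\ref{l:example}. The intervals are disjoint, since $h_j\le1$ and $L>2$. If they were avoidable, \eqref{e:example} would give $\sum_jh_j^2\le L^2/(L^2-4)$. But $\sum_jh_j^2\to\sum_jc_j^2>1$ as $L\to\infty$. Fix $L$ for which $\sum_jh_j^2>L^2/(L^2-4)$.

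For the dense example, complete $A$ to a Hermitian matrix $A_1$ on $\C^{k+1}$ by $A_1e_0=e_1+\dots+e_k$. Let $A'$ be the restriction of $A_1\oplus\diag(s,2s,3s,\dots)$, acting in $\C^{k+1}\oplus\ell_2$, to
\[
\Y'=\Big\{(x,u):\ \sum_ll^2|u_l|^2<\infty,\quad x_0=\sum_lu_l\Big\},
\]
where $x_0$ is the coefficient of $e_0$ in $x$. The subspace $\Y'$ is dense, because $u\mapsto\sum_lu_l$ is unbounded in the norm of $\ell_2$. It contains $\Y$, so \eqref{e:example} holds for every extension of $A'$.

Let $s\ge2kL$, and let $(x,u)\in\Y'$ satisfy $\|(A'-t_j)(x,u)\|\le1$. Since $ls-t_j\ge ls/2$, both $\|u\|$ and $|x_0|$ are $O(1/s)$. Hence $x-x_0e_0\in\Y$ has norm at most $(1+O(1/s))/F(t_j)$. It follows that the function $F$ for $A'$ tends to that for $A$ at each $t_j$ as $s\to\infty$. For large $s$ the same contradiction results.
\end{proof}

\subsection{Operator weights}
With operator weights, the loss in Theorem~\ref{t:main} is controlled by the geometry of the intervals alone. The relevant quantity is a sum of Marcinkiewicz type,
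\[
\mu=\sup_{t\in E}\ \sum_{j\in J}\frac{h_j^2}{(t-t_j)^2}.
\]

\begin{theorem}\label{t:nec}
Let the intervals $\Delta_j$ be avoidable, and let $\mu<\infty$. Then there are operators $W_j\ge0$ with $\sum_jW_j\le I$ and
\begin{equation}\label{e:nec}
h_j\|y\|\le\sqrt\mu\,\|W_j^{1/2}(A-t_j)y\|\qquad(y\in\Y,\ j\in J).
\end{equation}
For each family of intervals, $\sqrt\mu$ is the least constant that works for all $A$. If $h_j=h$ for all $j$, and $|t_i-t_j|\ge d\ge2h$ for $i\ne j$, then
\begin{equation}\label{e:mu}
\sqrt\mu\le\frac{\xi}{\sin\xi}\le\frac\pi2,\qquad\xi=\frac{\pi h}d .
\end{equation}
The first inequality is an equality for $t_j=jd$, $j\in\mathbb Z$.
\end{theorem}

\begin{proof}
Fix a finite nonempty $J'\subset J$ and $0<\theta<1$. Let $B$ be an extension with no spectrum in $K=\bigcup_{j\in J'}[t_j-\theta h_j,t_j+\theta h_j]$. The function $\sum_{j\in J'}h_j^2(t-t_j)^{-2}$ is convex on each component of $\R\setminus K$ and tends to zero at infinity. Its supremum $\mu'$ on $\R\setminus K$ is therefore its largest value at the points $t_j\pm\theta h_j$, $j\in J'$. In particular, $\lim_{\theta\to1}\mu'\le\mu$.

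For $j\in J'$, let $W_j$ be the compression of $(h_j^2/\mu')(B-t_j)^{-2}$ to the closure of $\Y+A\Y$, extended by zero to $\HH$. Put $W_j=0$ for the other $j$. The spectral theorem gives $\sum_jW_j\le I$. Since $(B-t_j)^{-1}(A-t_j)y=y$,
\[
\|W_j^{1/2}(A-t_j)y\|^2=\frac{h_j^2}{\mu'}\|y\|^2\qquad(j\in J').
\]
The left-hand side is a weakly continuous function of $W_j$. The families with $W_j\ge0$ and $\sum_jW_j\le I$ form a compact set in the product of the weak operator topologies. Taking cluster points, first as $\theta\to1$ and then as $J'$ increases to $J$, proves \eqref{e:nec}.

For optimality, let $\Y=\HH=\C$, and let $A$ be multiplication by a point $t\in E$. If \eqref{e:nec} holds with a constant $\kappa$ in place of $\sqrt\mu$, then $\kappa^2W_j\ge h_j^2/(t-t_j)^2$. Summing over $j$ and varying $t$ gives $\kappa^2\ge\mu$.

Under the assumptions of \eqref{e:mu}, convexity again reduces the supremum to the endpoints $t=t_i\pm h$. Seen from an endpoint, the centers on one side are at distances at least $h,\ d+h,\ 2d+h,\dots$, and those on the other side at distances at least $d-h,\ 2d-h,\dots$. Hence
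\[
\mu\le\sum_{l\in\mathbb Z}\frac{h^2}{(h+ld)^2}=\frac{\xi^2}{\sin^2\xi},
\]
with equality for $t_j=jd$. Finally, $0<\xi\le\pi/2$.
\end{proof}

\begin{remark}
For finite-dimensional or dense $\Y$, Theorems~\ref{t:main} and~\ref{t:nec} characterize avoidable families up to the factor $\sqrt\mu$ in the lengths. Without an assumption on the lengths, $\mu$ has no universal bound. For example, it is infinite for the intervals $(2^j,2^{j+1})$, $j\ge1$. Theorem~\ref{t:main} does not depend on $\mu$.
\end{remark}

\section{Optimal a posteriori bounds}\label{s:post}

In this section $1\le k=\dim\Y<\infty$. A compact set is an \emph{inclusion set} if it meets the spectrum of every extension. Any valid argument that locates a point of the spectrum in a compact set, using only the vectors $y$ and $Ay$, produces an inclusion set. We first compare all such arguments with the Temple bound.

\begin{theorem}\label{t:sqrtk}
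\begin{enumerate}
\item[\rm(a)] Let an inclusion set be the union of $g$ disjoint closed intervals $[t_j-h_j,t_j+h_j]$, where $h_j=0$ is allowed, and let $n=\min\{k,g\}$. Then for some $j$ and some nonzero $y\in\Y$,
\[
\|(A-t_j)y\|\le\sqrt n\,h_j\|y\| .
\]
For all $k$ and $g$, the factor $\sqrt n$ is the least possible.
\item[\rm(b)] The least Lebesgue measure of an inclusion set is $2\min_{0\ne y\in\Y}\|r(y)\|/\|y\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Otherwise $F(t_j)>\sqrt n\,h_j$ for all $j$. Enlarge the intervals slightly to disjoint open intervals, with the same centers and with radii at most $F(t_j)/\sqrt n$. Corollary~\ref{c:scalar} gives an extension whose spectrum misses the inclusion set, which is a contradiction.

For sharpness, take the operator of Lemma~\ref{l:example} in dimension $n$ with $L$ large, and let $nh^2=L^2/(L^2-4)$. By \eqref{e:example}, the union of the intervals $[t_j-h,t_j+h]$ is an inclusion set, while $F(t_j)/h\to\sqrt n$ as $L\to\infty$. If $g>n$, add to this set $g-n$ distinct negative points; $F$ is positive there. If $k>n$, add to $A$ an orthogonal summand $-LI$ of order $k-n$; this does not change $F(t_j)$.

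(b) Let $\varrho$ be the minimum of $\|r(y)\|/\|y\|$, attained at $y_0$. The interval $[\rho(y_0)-\varrho,\rho(y_0)+\varrho]$ is an inclusion set. On the other hand, a compact set of measure less than $2\varrho$ is covered by finitely many disjoint open intervals with $\sum_jh_j<\varrho$. Since $F\ge\varrho$ everywhere, these intervals satisfy \eqref{e:l2}. So the set is not an inclusion set.
\end{proof}

Weighted residuals remove the dependence on the dimension. For given shifts $t_1,\dots,t_g$, the best a posteriori bound for the distance from the spectrum to the nearest shift is
\[
\delta_*=\sup_B\ \min_{1\le j\le g}\dist(t_j,\Sigma(B)),
\]
where $B$ runs over all extensions. Define
\[
\eta=\max_{W_j\ge0,\ \sum_jW_j\le I}\ \ \min_{1\le j\le g}\ \ \min_{0\ne y\in\Y}\frac{\|W_j^{1/2}(A-t_j)y\|}{\|y\|}.
\]
Only the compressions of the weights to $\Y+A\Y$ matter. Thus $\eta^2$ is the value of a semidefinite program with $g$ unknown matrices of order at most $2k$.

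\begin{theorem}\label{t:eta}
Let $|t_i-t_j|\ge d>0$ for $i\ne j$, and let $\eta<d/\pi$. Then
\[
\eta\le\delta_*\le\frac d\pi\arcsin\frac{\pi\eta}d\le\frac\pi2\,\eta .
\]
In particular, $\delta_*=\eta\,(1+O(\eta^2/d^2))$, uniformly in $k$ and $g$.
\end{theorem}

\begin{proof}
If $\eta>0$, the open intervals with centers $t_j$ and radius $\eta$ are disjoint and have admissible weights. Theorem~\ref{t:main}(a) gives $\delta_*\ge\eta$.

For an extension $B$, let $h$ be the smaller of $d/2$ and $\min_j\dist(t_j,\Sigma(B))$. We may assume that $h>0$. The intervals of radius $h$ are avoidable, so Theorem~\ref{t:nec} gives
\[
\eta\ge h\,\frac{\sin\xi}{\xi}=\frac d\pi\sin\frac{\pi h}d .
\]
Since $\eta<d/\pi$, we have $h<d/2$, and therefore $h=\min_j\dist(t_j,\Sigma(B))$. Solving the inequality for $h$ gives the upper bound.
\end{proof}

For the operator of Lemma~\ref{l:example} with large $L$, single vectors give only $\delta_*\le\min_jF(t_j)\approx1$. Scalar weights and \eqref{e:example} show that both $\eta$ and $\delta_*$ tend to $1/\sqrt k$.

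\section{An application to matrix polynomials}\label{s:poly}

Call a matrix polynomial a \emph{sum of squares} if it is a finite sum of terms $q(t)q(t)^*$, where $q$ is a vector polynomial. A Hermitian matrix polynomial that is nonnegative outside one interval $(a,b)$ has the form $\sigma_0+(t-a)(t-b)\sigma_1$, with sums of squares $\sigma_0$ and $\sigma_1$. For the complement of two bounded intervals with disjoint closures, no finite list of scalar multipliers describing that set gives such a representation for all nonnegative matrix polynomials. Both facts are in \cite{zalar}; see also \cite{sz,jz}. Theorem~\ref{t:main} restores a representation, with no increase of degree, if the intervals in the multipliers are widened.

\begin{corollary}
Let $J=\{1,\dots,g\}$, let $c_j>0$ with $\sum_jc_j^2\le1$, and put $p_j(t)=(t-t_j)^2-h_j^2/c_j^2$. Let $Q$ be a Hermitian matrix polynomial of degree at most $2m$, $m\ge1$, with $Q(t)\ge0$ on $E$. Then
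\[
Q=\sigma_0+p_1\sigma_1+\dots+p_g\sigma_g ,
\]
where the $\sigma_j$ are sums of squares and every summand has degree at most $2m$.
\end{corollary}

\begin{proof}
Let $\ell_0$ be the integral of the trace over a bounded interval on which all $p_j$ are positive. The polynomials of the stated form make up a convex cone. It is generated by the terms $qq^*$ and $p_jqq^*$ of degree at most $2m$ on which $\ell_0=1$. These form a compact set, so the cone is closed.

If $Q$ is outside the cone, some real linear functional $\ell$ is nonnegative on the cone and has $\ell(Q)<0$. After adding a small multiple of $\ell_0$, we may assume that $\ell(qq^*)>0$ for $q\ne0$. Let $\HH$ be the space of vector polynomials of degree at most $m$, with $\|q\|^2=\ell(qq^*)$. Let $A$ be multiplication by $t$ on the subspace $\Y$ of polynomials of degree less than $m$. This operator is symmetric, and $\ell(p_jqq^*)\ge0$ says that the weights $c_j^2I$ are admissible.

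For $\epsilon>0$, the set where $Q(t)$ has an eigenvalue at most $-\epsilon$ is a compact subset of $U$. Theorem~\ref{t:main}(a) gives a finite-dimensional extension $B=\sum_\lambda\lambda P_\lambda$ that avoids it; here the $P_\lambda$ are the spectral projectors. Let $V$ embed the constant polynomials in the space of $B$. Then $B^iVv=t^iv$ for $0\le i\le m$, so $\ell(t^ivv^*)=v^*V^*B^iVv$ for $0\le i\le2m$. Therefore
\[
\ell(Q)=\sum_\lambda\tr\big(Q(\lambda)V^*P_\lambda V\big)\ge-\epsilon\tr V^*V=-\epsilon\,\ell(I).
\]
Letting $\epsilon\to0$ contradicts $\ell(Q)<0$.
\end{proof}

\section*{Conclusion}
For a finite-dimensional or dense trial subspace, disjoint bounded intervals are avoidable as soon as each passes the Temple test on its own share of the residual. Scalar shares give a sharp version of Krein's theorem for several gaps, and show that single-vector bounds lose a factor $\sqrt k$ in the worst case. Operator shares give a criterion that is exact up to $\pi/2$ for intervals of equal length. We have not settled the corresponding question for eigenvalue counts: under $\sum_jc_j^2\le1$, can one extension have, in a given compact part of each $\Delta_j$, no more eigenvalues than Lehmann's method guarantees in $\Delta_j$ dilated by $1/c_j$?

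\end{document}
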